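# The Price of Sampling in Modified Thompson Sampling and Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmert and Lattimore [19] showed that Thompson sampling inherits the regret bounds of mirror descent once it is modified to use the exact posterior mean. We ask what is lost when actions must instead be chosen from $m$ independent posterior samples of the optimal action. For linear partial monitoring in dimension $d$ with symmetric losses and $e^{O(d)}$ actions, we prove that the worst-case ratio to the minimax regret lies between $d/\sqrt{\log(md)}$ and $d$, up to universal constants, for all $2\le m\le 2^d$. In the worst case, therefore, polynomially many samples are hardly better than two. We also show that every partial monitoring game with $k$ actions can be played as a $k$-armed bandit by means of a fixed table, with regret that is minimax optimal up to a factor of $O(k^2\log^2 n)$.

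## 1 Introduction

Thompson sampling (TS) asks very little of the posterior: one sample of the optimal action in each round. Zimmert and Lattimore [19] proved that a modified version (MTS) satisfies the same stability bound as online stochastic mirror descent (OSMD). The modification is more demanding. MTS computes the posterior mean of the optimal action exactly and passes it to a sampling scheme, which need not even be continuous.

One might hope that a modest number of posterior samples would serve equally well, perhaps a number polynomial in the dimension. The quantity that decides this is, informally,

$$
\text{price of $m$ samples}=\frac{\text{worst-case Bayesian regret of the best scheme that sees $m$ samples}}{\text{minimax regret}}\,.
$$

We show that the hope is false and determine the largest possible price up to a logarithmic factor.

**Contribution.** Our main result is a pair of nearly matching bounds for games with symmetric losses.

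(a) For every $d\ge3$ and $m$ there is a game in dimension $d$ with minimax regret $O(\sqrt{n\log(md)})$ in which every scheme using $m$ samples has worst-case Bayesian regret $\Omega(d\sqrt n)$ for large $n$.

(b) In every game with $k$ actions, and at every horizon, the price of two samples is $O(\sqrt{d\log k})$.

Reducing the price from $d$ to $d^{1-\epsilon}$ thus requires $\exp(\Omega(d^{2\epsilon}))$ samples per round. The lower bound uses randomised signals and very long horizons.

Our second result concerns mirror descent and needs no symmetry. We construct a table, indexed by pairs of actions, that converts an arbitrary finite-action game into a bandit problem. A standard bandit algorithm that knows nothing about the game is then minimax optimal up to a factor of $O(k^2\log^2 n)$ whenever the minimax regret is at least one. As in [19], the bound survives when the mirror descent update is exchanged for Bayes' rule.

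**Related work.** The information-theoretic analysis of TS is due to Russo and Van Roy [17] and was carried over to priors on loss sequences by [3]. TS can have linear regret in partial monitoring [12]. Remedies such as information-directed sampling [16] and Mario sampling [12] use exact posterior quantities. Methods based on several posterior samples are studied in [5, 9]. We are not aware of earlier bounds on the price of sampling in terms of the dimension.

On the adversarial side, exploration by optimisation [13, 11] finds a sampling distribution and an estimator by solving a convex program in every round. Lattimore [10] proved that it attains the minimax exponent in all finite-action games. Foster et al. [7] related it to the decision-estimation coefficient, with lower bounds that require observed rewards. Antos et al. [2] showed that non-trivial games with two actions are bandits. Theorem 9 is an approximate reduction for any number of actions and any rate of regret.

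We borrow several ideas. Turning two-point lower bounds into estimators by duality is classical in statistics [4, 15]. Feeding a comparison of two sampled arms to a bandit algorithm comes from duelling bandits [1, 8]. The logarithmic barrier is used as in [18, 10], and the chain of actions in Appendix D was suggested by the water transfer argument of [12].

**Notation.** Longer proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean norm and $\Delta(X)$ for the finitely supported distributions on $X$. All measures are finitely supported, and $|M|$ is the mass of $M$. Inside an inner product or a norm, a measure $M$ stands for the vector $\int x\,dM(x)$.

We use Fan's minimax theorem [6]. If $X$ is compact and convex, $Y$ is convex, and $f(x,y)$ is continuous and convex in $x$ and concave in $y$, then $\min_x\sup_y f=\sup_y\min_x f$.

**Linear partial monitoring.** A game consists of a set $\mathcal A\subset\mathbb R^d$ of $k$ actions, a loss space $\mathcal L\subset\mathbb R^d$ and a signal function $\Phi:\mathcal A\times\mathcal L\to\Delta(\Sigma)$. Deterministic signals are a special case. We normalise so that $\langle a-b,\ell\rangle\le1$ for all $a,b\in\mathcal A$ and $\ell\in\mathcal L$.

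The losses $\ell_1,\dots,\ell_n$ are fixed in advance. In round $t$ the learner plays $A_t$ and sees $\sigma_t\sim\Phi(A_t,\ell_t)$. The regret is

$$
\mathfrak R_n=\max_{a\in\mathcal A}\mathbb E\Big[\sum_{t=1}^n\langle A_t-a,\ell_t\rangle\Big]\,,
$$

and $\mathfrak R_n^*$ is its minimax value over policies and loss sequences.

**Examples.** A game is *symmetric* if every $\ell\in\mathcal L$ has a reflection $\ell'\in\mathcal L$ with $\langle a-b,\ell+\ell'\rangle=0$ for all $a,b\in\mathcal A$. Nothing is required of the signals. This covers every game with $\mathcal L=-\mathcal L$, as well as bandits and graph feedback with losses in $[0,1]^k$. A general finite-action game is obtained by taking $\mathcal A$ to be standard basis vectors and storing the outcome in additional coordinates of $\ell$. Such a game need not be symmetric.

**Bayesian setting.** The loss sequence is drawn from a known prior in $\Delta(\mathcal L^n)$. The action $A^*$ minimises the cumulative loss, with ties broken in a fixed way, and

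$$
\mathfrak{BR}_n=\mathbb E\Big[\sum_{t=1}^n\langle A_t-A^*,\ell_t\rangle\Big]\,.
$$

We write $\mathbb E_t$ for expectation given the first $t$ actions and signals. The posterior law of $A^*$ at the start of round $t$ is $\mu_t$, and its mean is $X_t$.

## 2 Sampling schemes and the price of sampling

**Definition 1.** A *scheme of degree $m$* is a map $Q:\mathcal A^m\to\Delta(\mathcal A)$. For $\mu\in\Delta(\mathcal A)$ let $P_\mu=\mathbb E[Q(B_1,\dots,B_m)]$, where the $B_i$ are independent with law $\mu$.

The map $\mu\mapsto P_\mu$ is a polynomial of degree at most $m$. Like the schemes in [19], it may depend on the game and the horizon, but not on the prior or the history.

> **Algorithm 1: MTS with $m$ samples**
>
> **Input:** a prior and a scheme $Q$ of degree $m$.
>
> For $t=1,\dots,n$:
> 1. Draw $B_1,\dots,B_m$ independently from $\mu_t$.
> 2. Play $A_t\sim Q(B_1,\dots,B_m)$ and observe $\sigma_t$.
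> 3. Obtain $\mu_{t+1}$ by Bayes' rule.

TS is the case where $m=1$ and $Q(a)$ is the point mass at $a$. Let $\mathfrak{BR}_n^m$ be the infimum, over schemes of degree $m$, of the supremum over priors of the Bayesian regret of Algorithm 1. Samples can be ignored, so this is non-increasing in $m$.

**Theorem 2.** *For every symmetric game and every $n$,*

$$
\mathfrak{BR}_n^2\le152\sqrt{d\log(ek)}\;\mathfrak R_n^*\,.
$$

**Theorem 3.** *Let $d\ge3$, $m\ge1$ and $L=2m^2d^2$. There is a symmetric game in dimension $d$ with $k=3^{d-2}L$ actions such that, for all sufficiently large $n$,*

$$
\mathfrak R_n^*\le8\sqrt{n\log L}\qquad\text{and}\qquad\mathfrak{BR}_n^m\ge\frac{d\sqrt n}{200}\,.
$$

Let $\operatorname{price}(d,m)$ be the smallest $C$ such that $\mathfrak{BR}^m_n\le C\,\mathfrak R_n^*$ for all $n$ and all symmetric games in dimension $d$ with at most $24^d$ actions. The game of Theorem 3 belongs to this class when $m\le2^d$.

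**Corollary 4.** *There are universal constants $c,C>0$ such that for $d\ge3$ and $2\le m\le2^d$,*

$$
\frac{c\,d}{\sqrt{\log(md)}}\le\operatorname{price}(d,m)\le C\,d\,.
$$

**Example 5.** The price of a single sample is infinite. Let $\mathcal A=\{-1,0,1\}$ and $\mathcal L=\{\pm1/2\}$, and suppose that action $0$ reveals the loss while the others reveal nothing. Take $n$ odd, so that $A^*\ne0$.

First consider the scheme that plays the average of two samples. Let $q=\mu_t(1)$ and let $z$ be the absolute difference between the conditional means of $\ell_t$ given $A^*=\pm1$. The regret in round $t$ is at most $2q(1-q)z$. By Pinsker's inequality the information gained about $A^*$ is at least the square of this quantity. Minimax duality gives $\mathfrak R_n^*\le\sqrt{n\log2}$.

Now let $Q$ have degree one. If $Q(1)$ or $Q(-1)$ puts mass at least $n^{-1/3}$ on $0$, then a constant loss sequence causes regret at least $n^{2/3}/2$. Otherwise at most $n^{2/3}$ losses are observed in expectation. The usual testing argument, with independent losses of mean $\pm cn^{-1/3}$, then gives regret $\Omega(n^{2/3})$.

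**Two-point problems.** Both of our upper bounds use the minimax regret only through the next lemma. For a nonnegative measure $M$ on $\mathcal L$ and $c\in\mathcal A$, let

$$
h(M)=\min_{a\in\mathcal A}\langle a,M\rangle,\qquad r(c,M)=\langle c,M\rangle-h(M),\qquad M(c,\sigma)=\int\Phi(c,\ell)(\sigma)\,dM(\ell)\,.
$$

The function $h$ is superadditive and $0\le r(c,M)\le|M|$. We measure information by the triangular discrimination,

$$
T_c(M,N)=\sum_\sigma\frac{(M(c,\sigma)-N(c,\sigma))^2}{M(c,\sigma)+N(c,\sigma)}\,,\qquad T_P=\sum_cP(c)T_c\,,
$$

with $0/0=0$. It is jointly convex and positively homogeneous, and hence subadditive. Adding the same nonnegative measure to $M$ and $N$ does not increase it. For probability measures it is at most twice the relative entropy between the signal distributions.

**Lemma 6.** *Let $M$ and $N$ be nonnegative measures on $\mathcal L$, in any game.*

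*(a) If $|M|=|N|$, then some action $c$ satisfies*

$$
r(c,M)+r(c,N)\le16\,\mathfrak R_n^*\Big(\frac{|M|}n+T_c(M,N)\Big).
$$

*(b) In general, some action $c$ satisfies*

$$
r(c,M)+r(c,N)\le(384\,\mathfrak R_n^*+9)\Big(\frac{\min(|M|,|N|)}n+T_c(M,N)\Big).
$$

*Proof of Theorem 2.* Let $\gamma=16\mathfrak R_n^*$. Fix $a,b\in\mathcal A$ and put $x=(a+b)/2$. We claim that there is a $Q_{ab}\in\Delta(\mathcal A)$ such that for all $K,M,N\in\Delta(\mathcal L)$,

$$
2\langle Q_{ab}-x,K\rangle+\tfrac12\langle a-b,N-M\rangle-\gamma T_{Q_{ab}}(M,N)\le\frac{3\gamma}n\,.\tag{1}
$$

The left side is affine in $Q_{ab}$ and concave in $(K,M,N)$. By the minimax theorem we may therefore choose $Q_{ab}$ after seeing $(K,M,N)$. Let $D$ be the sum of $K$ and the reflection of $(M+N)/2$. Lemma 6(a), applied to $D+M$ and $D+N$, gives an action $c$ with

$$
\langle c-a,D+M\rangle+\langle c-b,D+N\rangle\le\gamma\Big(\frac3n+T_c(M,N)\Big).
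$$

The left side equals $2\langle c-x,K\rangle+\frac12\langle a-b,N-M\rangle$, which proves the claim.

Taking $M=N$ in (1) shows that the scheme nearly preserves the mean:

$$
\langle Q_{ab}-x,\ell\rangle\le\frac{3\gamma}{2n}\qquad\text{for all }\ell\in\mathcal L\,.\tag{2}
$$

Next let $K$ be uniform on some $\ell$ and its reflection, so that the first term of (1) vanishes. Write $T=T_{Q_{ab}}(M,N)$ and replace $M,N$ by $\frac12(M+N)\pm\frac s2(M-N)$ with $s\in(0,1]$, in either order. This gives $s|\langle a-b,M-N\rangle|\le2\gamma(3/n+s^2T)$. Choosing $s=(1+nT)^{-1/2}$ yields

$$
\langle a-b,M-N\rangle^2\le\frac{64\gamma^2}n\Big(\frac1n+T_{Q_{ab}}(M,N)\Big).\tag{3}
$$

Run Algorithm 1 with $Q(a,b)=Q_{ab}$ and condition on the first $t-1$ rounds. Let $\nu$ be the law of $\ell_t$ and $\nu_c$ its law given $A^*=c$. Let $\Lambda$ be the covariance of $\mu_t$, and let $I_t$ be the mutual information between $A^*$ and $(A_t,\sigma_t)$. Then

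$$
\begin{aligned}
\mathbb E_{t-1}\langle X_t-A^*,\ell_t\rangle
&=\sum_c\mu_t(c)\langle c-X_t,\nu-\nu_c\rangle\\
&\le\Big(\frac d2\sum_{a,b,c}\mu_t(a)\mu_t(b)\mu_t(c)\langle a-b,\nu-\nu_c\rangle^2\Big)^{1/2}\\
&\le\Big(\frac{32\gamma^2d}n\Big(\frac1n+2I_t\Big)\Big)^{1/2}.
\end{aligned}
$$

The first inequality is Cauchy–Schwarz, as in the analysis of linear bandits in [17]. It uses

$$
\sum_c\mu_t(c)(c-X_t)^\top\Lambda^+(c-X_t)\le d\qquad\text{and}\qquad z^\top\Lambda z=\frac12\sum_{a,b}\mu_t(a)\mu_t(b)\langle a-b,z\rangle^2\,.
$$

The second follows from (3) and $\sum_c\mu_t(c)T_{P_{\mu_t}}(\nu_c,\nu)\le2I_t$.

Since $\sum_t\mathbb E[I_t]\le\log k$, summing over $t$ and adding (2) gives

$$
\mathfrak{BR}_n\le\frac{3\gamma}2+\gamma\sqrt{32d(1+2\log k)}\le152\sqrt{d\log(ek)}\,\mathfrak R_n^*\,.\qquad\square
$$

## 3 Nested games

We now describe the game in Theorem 3. Let $p=d-2$ and $\delta=L^{-3}$. The loss space is the Euclidean unit ball of $\mathbb R^d$, and the actions are

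$$
a(j,w)=(\delta^{2j}w,\ \delta^{5j},\ 0)\,,\qquad j\in\{1,\dots,L\},\quad w\in\{-1,0,1\}^p/\sqrt p\,.
$$

We call $j$ the *level* of the action and $\delta^{5j}$ its *height*. The action is a *corner* if $w$ belongs to $\mathcal V=\{\pm1\}^p/\sqrt p$. For an action $a$ at level $j$, let

$$
\beta(a)=\begin{cases}\delta^{2j+1}&\text{if $a$ is a corner,}\\ d\,\delta^{2j}&\text{otherwise.}\end{cases}
$$

Given $a$ and $\ell$, the signal has three independent parts:

1. the indicator that the last coordinate of $\ell$ is positive;
2. a random sign with mean $\langle a,\ell\rangle$;
3. a uniformly random index $i\in\{1,\dots,d\}$, together with a random sign whose mean is $\beta(a)$ times the $i$th coordinate of $\ell$.

On the scale of its own level, a corner gives little more than bandit feedback, while a non-corner is informative about every direction. To play non-corners without changing the expected action, a scheme must average two different corners of the same level.

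The hard prior spreads $A^*$ over so many levels that two samples rarely fall in the level that currently matters. Each level causes only a little regret, but the adversary can attack the levels one after another. Nesting allows all of them to share the same $d$ dimensions. The heights prevent the scheme from exploring with coarser levels.

Theorem 3 is the conjunction of the next two lemmas.

**Lemma 7.** *The nested game satisfies $\mathfrak R_n^*\le8\sqrt{n\log L}$ for all $n$.*

**Lemma 8.** *The nested game satisfies $\mathfrak{BR}_n^m\ge d\sqrt n/200$ for all sufficiently large $n$.*

The policy behind Lemma 7 matches the posterior mean, as MTS does. It draws one posterior sample, draws a second conditioned to lie in the same level, and plays their average. Two dependent samples therefore achieve what $m$ independent samples cannot.

## 4 Partial monitoring as a bandit problem

We now drop the symmetry assumption. A *table* assigns to each ordered pair of actions a distribution $Q_{ab}\in\Delta(\mathcal A)$ and a function $y_{ab}:\mathcal A\times\Sigma\to[-1/4,1/4]$. Let $F(\mu)=-\sum_a\log\mu(a)$ be the logarithmic barrier and $D_F$ its Bregman divergence.

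> **Algorithm 2: OSMD with a table**
>
> **Input:** a table $(Q,y)$. Let $\mu_1$ be uniform on $\mathcal A$.
>
> For $t=1,\dots,n$:
> 1. Draw $B$ and $B'$ independently from $\mu_t$.
> 2. Play $A_t\sim Q_{BB'}$, observe $\sigma_t$ and set $Y_t=y_{BB'}(A_t,\sigma_t)$.
> 3. Set $\hat y_t(b)=Y_t\mathbb 1(b=B')/\mu_t(b)$.
> 4. Set $\mu_{t+1}=\arg\min_{\mu\in\Delta(\mathcal A)}\langle\mu,\hat y_t\rangle+D_F(\mu,\mu_t)$.

The last two steps are the usual log-barrier bandit algorithm with learning rate one, told that it pulled arm $B'$ and lost $Y_t$. The game enters only through the table.

**Theorem 9.** *For every game and every $n\ge2$ there is a table for which Algorithm 2 satisfies, on all loss sequences,*

$$
\mathfrak R_n\le Ck^2\log^2(n)\,(\mathfrak R_n^*+1)\,,
$$

*where $C$ is universal. The same bound holds for the Bayesian regret of Algorithm 1 with the scheme $Q$, for every prior.*

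The proof of (2) used symmetry and is no longer available. Instead we charge the cost of exploration to all pairs jointly. Call a family $(U_{ab},V_{ab})_{a,b\in\mathcal A}$ of nonnegative measures on $\mathcal L$ *admissible* if

$$
U_{ab}=U_{ba},\qquad\sum_bU_{ab}=\sum_bV_{ab}\ \text{ for all }a,\qquad\sum_{a,b}|U_{ab}|=1\,.
$$

Given a table, write $U_{ab}[f]=\sum_{c,\sigma}Q_{ab}(c)U_{ab}(c,\sigma)f(c,\sigma)$, and define $V_{ab}[f]$ in the same way.

**Lemma 10.** *Let $\Gamma=96k\lceil5\log n\rceil(384\,\mathfrak R_n^*+9)$. There is a table such that every admissible family satisfies*

$$
\sum_{a,b}\big(\langle Q_{ab},U_{ab}\rangle-\langle b,V_{ab}\rangle\big)\le\frac\Gamma n+16\Gamma\sum_{a,b}\big(U_{ab}[y_{ab}-4y_{ab}^2]-V_{ab}[y_{ab}]\big).\tag{4}
$$

*Proof of Theorem 9.* Both parts use the inequality

$$
z(1-x)-z^2\le x-1-\log x\qquad\text{for }x>0\text{ and }|z|\le1/2\,.\tag{5}
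$$

It holds because the minimum over $x$ of $zx+x-1-\log x$ is $\log(1+z)\ge z-z^2$.

*Mirror descent.* Let $u$ be the mixture with weight $1-1/n$ on the best action and weight $1/n$ on $\mu_1$. Let $U_{ab}$ and $V_{ab}$ be point masses at $\ell_t$ of weights $\mu_t(a)\mu_t(b)$ and $\mu_t(a)u(b)$. This family is admissible, so

$$
\langle P_{\mu_t}-u,\ell_t\rangle\le\frac\Gamma n+16\Gamma\,\mathbb E\big[Y_t-4Y_t^2-\langle u,\hat y_t\rangle\,\big|\,\mu_t\big].
$$

The optimality condition for $\mu_{t+1}$ gives

$$
\langle\mu_{t+1}-u,\hat y_t\rangle+D_F(\mu_{t+1},\mu_t)\le D_F(u,\mu_t)-D_F(u,\mu_{t+1})\,.
$$

By (5) with $x=\mu_{t+1}(B')/\mu_t(B')$, the left side is at least $Y_t-Y_t^2-\langle u,\hat y_t\rangle$. Since $D_F(u,\mu_1)\le k\log n$, summing shows that $\mathfrak R_n\le1+\Gamma+16\Gamma k\log n$.

*Bayesian update.* With $\nu$ and $\nu_b$ as in the proof of Theorem 2, take $U_{ab}=\mu_t(a)\mu_t(b)\nu$ and $V_{ab}=\mu_t(a)\mu_t(b)\nu_b$. The left side of (4) is the conditional regret in round $t$. By Bayes' rule, the sum on the right equals

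$$
\mathbb E_{t-1}\Big[Y_t\Big(1-\frac{\mu_{t+1}(B')}{\mu_t(B')}\Big)-4Y_t^2\Big].
$$

Each value $b$ of $B'$ with $\mu_t(b)<1/n$ contributes at most $1/n$. Put $x_b=(\mu_{t+1}(b)+1/n)/(\mu_t(b)+1/n)$. For the remaining values of $B'$, apply (5) with $x=x_b$ and $z=Y_t(1+1/(n\mu_t(b)))$, noting that $|z|\le2|Y_t|$.

Because $\mathbb E_{t-1}[x_b]=1$, the displayed expectation is at most $k/n-\sum_b\mathbb E_{t-1}[\log x_b]$. The logarithms telescope, and $\mathfrak{BR}_n\le\Gamma+16\Gamma k(1+\log(n+1))$. $\square$

**Remark 11.** When $\mathcal L$ is finite, the table is the solution of a single convex program. Every admissible family is a mixture of families of the following form, indexed by $(a,b,c,c',\ell)$. The family $U$ puts mass $1/2$ at $\ell$ in each of the positions $(a,b)$ and $(b,a)$, and $V$ does the same in the positions $(a,c)$ and $(b,c')$. Hence (4) amounts to at most $k^4|\mathcal L|$ constraints, which are convex in the variables $(Q,Qy)$.

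## 5 Discussion

The exact posterior used by MTS cannot in general be replaced by polynomially many independent samples without losing a factor close to the dimension. For symmetric games with $e^{O(d)}$ actions the loss is never more than $O(d)$, even with two samples. Without symmetry, a fixed scheme of degree two is still within $O(k^2\log^2n)$ of optimal for both the Bayesian and the mirror descent update.

**Open problems.** Corollary 4 leaves a gap of $\sqrt{\log(md)}$. Our proof of Lemma 8 needs a horizon that is at least exponential in $m$, and extra samples may be more useful when $n$ is polynomial in $d$. We do not claim that the factor in Theorem 9 is optimal, and it would be interesting to replace $k$ there by a polynomial in $d$ and $\log k$. Finally, the nested game has side observations. We do not know whether a similar lower bound holds with pure bandit feedback.

## References

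[1] N. Ailon, Z. Karnin and T. Joachims. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.

[2] A. Antos, G. Bartók and Cs. Szepesvári. Non-trivial two-armed partial-monitoring games are bandits. arXiv:1108.4961, 2011.

[3] S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[4] D. Donoho and R. Liu. Geometrizing rates of convergence, III. *Annals of Statistics*, 19(2), 1991.

[5] M. Q. Elahi, M. Kocaoglu and M. Ghasemi. Information-directed sampling for causal bandits. arXiv:2607.15577, 2026.

[6] K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39(1), 1953.

[7] D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

[8] P. Gajane, T. Urvoy and F. Clérot. A relative exponential weighing algorithm for adversarial utility-based dueling bandits. *ICML*, 2015.

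[9] M. Kobiela and M. U. Gutmann. Amortized Thompson sampling and efficient information-directed sampling for simulator-based design. arXiv:2610.32514, 2026.

[10] T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. *COLT*, 2022.

[11] T. Lattimore and A. György. Mirror descent and the information ratio. *COLT*, 2021.

[12] T. Lattimore and Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.

[13] T. Lattimore and Cs. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

[14] T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[15] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

[16] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *NIPS*, 2014.

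[17] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

[18] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

[19] J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.

## A Proof of Lemma 6

**Part (a).** By homogeneity we may assume that $|M|=|N|=1$. Let

$$
\lambda=\min_c\frac{r(c,M)+r(c,N)}{1/n+T_c(M,N)}\,.
$$

Fix any policy. A fair coin selects $M$ or $N$, and the losses are drawn independently from the selected measure. Let $q_t$ be the posterior probability of $M$ after $t$ rounds. Let $\tau$ be the first $t$ with $q_t\notin[1/4,3/4]$, or $n$ if there is none.

Since $r\ge0$, the worst-case regret of the policy is at least

$$
\frac14\mathbb E\sum_{t\le\tau}\big(r(A_t,M)+r(A_t,N)\big)\ge\frac\lambda4\Big(\frac{\mathbb E[\tau]}n+\mathbb E\sum_{t\le\tau}T_{A_t}(M,N)\Big).
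$$

Given $q_{t-1}=q\in[1/4,3/4]$ and $A_t=c$, the second moment of $q_t-q$ is

$$
q^2(1-q)^2\sum_\sigma\frac{(M(c,\sigma)-N(c,\sigma))^2}{qM(c,\sigma)+(1-q)N(c,\sigma)}\le\frac{T_c(M,N)}4\,.
$$

As $(q_t)$ is a martingale,

$$
\frac{\mathbb P(\tau<n)}{16}\le\mathbb E\big[(q_\tau-1/2)^2\big]\le\frac14\mathbb E\sum_{t\le\tau}T_{A_t}(M,N)\,.
$$

Also $\mathbb E[\tau]/n\ge\mathbb P(\tau=n)$. The regret is therefore at least $\lambda/16$, and so $\lambda\le16\mathfrak R_n^*$.

**Part (b).** Let $w=|M|\le|N|=w'$, with $w'>0$. By Cauchy–Schwarz, $T_c(M,N)\ge(w'-w)^2/(w+w')$ for all $c$. If $w'\ge2w$, then every action satisfies

$$
r(c,M)+r(c,N)\le w+w'\le9T_c(M,N)\,.
$$

Otherwise let $N'=(w/w')N\ge N/2$. Then $r(c,N)\le2r(c,N')$ and

$$
T_c(M,N')\le4T_c(M,N)+\frac{4(w'-w)^2}{w'}\le12T_c(M,N)\,.
$$

Apply part (a) to $M$ and $N'$. $\square$

## B Proof of Lemma 7

There are finitely many deterministic policies, so by the minimax theorem it suffices to bound the Bayesian regret for each prior. Every action is an average of two corners. We may therefore take $A^*=a(J,v^*)$ with $v^*\in\mathcal V$.

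Condition on the first $t-1$ rounds and let $\rho_j=\mathbb P(J=j)$. The policy draws $j\sim\rho$, draws $v$ and $v'$ independently from the law of $v^*$ given $J=j$, and plays $a(j,(v+v')/2)$. Given that it draws $j$, its mean action is $x^j=\mathbb E[A^*\mid J=j]$. Write $\theta_j$ for the probability that $v\ne v'$ given $j$.

Let $\bar\ell$, $\ell^j$ and $\ell^a$ be the means of $\ell_t$ unconditionally, given $J=j$ and given $A^*=a$. The regret in round $t$ is $\sum_j\Delta_j$, where

$$
\begin{aligned}
\Delta_j&=\rho_j\mathbb E\big[\langle A^*,\bar\ell-\ell^{A^*}\rangle\mid J=j\big]\\
&=\rho_j\langle x^j,\bar\ell-\ell^j\rangle+\rho_j\mathbb E\big[\langle A^*-x^j,\ell^j-\ell^{A^*}\rangle\mid J=j\big].
\end{aligned}
$$

**Bounding one level.** Let $O=(A_t,\sigma_t)$. The relative entropy between random signs with means $y$ and $y'$ is at least $(y-y')^2/2$. The second part of the signal, together with Jensen's inequality, gives

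$$
I(\mathbb 1(J=j);O)\ge\tfrac12\rho_j^2\langle x^j,\bar\ell-\ell^j\rangle^2\,.
$$

A non-corner of level $j$ is played with probability $\rho_j\theta_j$, so the third part gives

$$
I(A^*;O\mid J=j)\ge\tfrac12\rho_j\theta_j\,d\,\delta^{4j}\,\mathbb E\big[\|\ell^j-\ell^{A^*}\|^2\mid J=j\big].
$$

Moreover $\mathbb E[\|A^*-x^j\|^2\mid J=j]\le2\delta^{4j}\theta_j$. By Cauchy–Schwarz,

$$
\Delta_j\le\sqrt{6\iota_j}\,,\qquad\text{where }\iota_j=I(\mathbb 1(J=j);O)+\frac{\rho_j}dI(A^*;O\mid J=j)\,.\tag{6}
$$

The quantity $\iota_j$ is the expected decrease during round $t$ of the nonnegative potential

$$
\psi_j=H(\mathbb 1(J=j))+\frac{\rho_j}dH(A^*\mid J=j)\le\rho_j\log(e^2/\rho_j)\,,
$$

where $H$ is the entropy under the current posterior.

**Summing over levels.** Let $j_t$ be the smallest $j$ with $\rho_j\ge L^{-2}$ in round $t$. We treat three ranges of levels separately.

*The level $j=j_t$.* Initially $\sum_j\psi_j\le2+\log L$. By (6) and Cauchy–Schwarz, these terms contribute at most $\sqrt{6n(2+\log L)}$.

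*Levels $j<j_t$.* Fix $j$. Such terms occur only from the first round in which $\rho_j<L^{-2}$. In that round $\psi_j\le2L^{-2}(1+\log L)$. Each level thus contributes at most $L^{-1}\sqrt{12n(1+\log L)}$, and together they contribute at most $\sqrt{12n(1+\log L)}$.

*Levels $j>j_t$.* These actions have norm at most $2\delta^{2j_t+2}$. Level $j_t$ is played with probability at least $L^{-2}$, so the third part of the signal gives

$$
I(A^*;O)\ge\frac{\delta^{4j_t+2}}{2dL^2}\,\mathbb E\|\bar\ell-\ell^{A^*}\|^2\,.
$$

Hence $\sum_{j>j_t}\Delta_j\le2\delta L\sqrt{2d\,I(A^*;O)}$. Since $d\le L$ and $\log k\le L$, the total over all rounds is at most $2\delta L\sqrt{2dn\log k}\le3\sqrt n/L$.

As $L\ge18$, the three contributions sum to at most $8\sqrt{n\log L}$. $\square$

## C Proof of Lemma 8

Throughout, $d$ and $m$ are fixed and $n$ is large in terms of them. Let $Q$ be a scheme of degree $m$. Symmetrising $Q$ over its arguments does not change $P_\mu$, so assume that this has been done. We may also assume that its Bayesian regret is at most $d\sqrt n$ for every prior, since otherwise there is nothing to prove.

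**Prescribing the optimal action.** For a corner $a(j,v)$, the inner product of $a(i,w)$ with $(-v,\delta^{-3j}/2,0)$ is

$$
\delta^{2j}\big(s^5/2-s^2\langle w,v\rangle\big)\,,\qquad s=\delta^{i-j}\,.
$$

This is uniquely minimised at $i=j$ and $w=v$. Hence there are unit vectors $e(a)$ and a constant $\kappa=\kappa(d,m)\in(0,1]$ such that each corner $a$ uniquely minimises $\langle\cdot,e(a)+\ell\rangle$ whenever $\|\ell\|\le\kappa$.

In all the priors below, the first $N=\lfloor n/2\rfloor$ losses have norm at most $\kappa$, and the remaining losses equal $e(a)$ for a random corner $a$. Then $A^*=a$ and the last $n-N$ rounds contribute nonnegative regret.

**The scheme must preserve the mean.** Let $\mu$ be any distribution on the corners. Take $A^*\sim\mu$ and let the first $N$ losses equal a fixed vector of norm $\kappa$. The posterior remains $\mu$ during these rounds. Choosing the worst direction shows that

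$$
\|P_\mu-\mu\|\le\frac{d\sqrt n}{\kappa N}\,,
$$

where, as always, the norm is applied to the means.

For an $m$-tuple $S$ of corners, let $\bar S$ be its average. The mean of $P_\mu-\mu$ is a homogeneous polynomial in $\mu$ whose symmetric coefficients are the vectors $Q(S)-\bar S$. Such a polynomial is determined by its values on the simplex, and norms on a finite-dimensional space are equivalent. For large $n$ it follows that

$$
\|Q(S)-\bar S\|\le\delta^{5L+5}\qquad\text{for all tuples }S\text{ of corners}\,.\tag{7}
$$

**What the scheme can play.** Suppose that all entries of $S$ have level at least $j$ and that exactly $b$ of them have level $j$. Let $q_i$ be the mass of $Q(S)$ on level $i$, and let $q'$ be its mass on the non-corners of level $j$. Comparing heights in (7) gives

$$
\sum_{i\le j}\delta^{5(i-j)}q_i\le\frac bm+2\delta^5\le2\,.
$$

Consequently,

$$
q_j\le\frac bm+2\delta^5,\qquad\sum_{i\ne j}\delta^{4(i-j)}q_i\le3\delta,\qquad\sum_{i\ne j}\delta^{2(i-j)}q_i\le\delta^2+2\delta^3\,.
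$$

If $b=0$, then $q'\le q_j\le\delta$. If $b=1$, let $a(j,u)$ be the entry at level $j$. Every non-corner $a(j,w)$ has $\langle u,w\rangle\le1-1/p$. Taking inner products with $\delta^{-2j}(u,0,0)$ in (7) gives

$$
\frac1m-\delta^2-\delta^5\le q_j-\frac{q'}p+\delta^2+2\delta^3\,.
$$

Thus $q'\le3p\delta^2\le\delta$ in this case as well.

Now let $\mu$ be supported on corners of level at least $j$, with mass at most $2/L$ on level $j$. A tuple drawn from $\mu$ has $b\ge2$ with probability at most $2m^2/L^2$. Averaging over the tuple gives

$$
\begin{gathered}
P_\mu(\text{level }j)\le\frac3L,\qquad P_\mu(\text{non-corners of level }j)\le\frac{3m^2}{L^2},\\
\sum_{i\ne j}\delta^{4(i-j)}P_\mu(\text{level }i)\le3\delta\,.
\end{gathered}\tag{8}
$$

**The hard prior.** Let $J$ be uniform on $\{1,\dots,L\}$ and let $v_1,\dots,v_L$ be uniform on $\mathcal V$, all independent. Prescribe $A^*=a(J,v_J)$ and set

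$$
n_0=\lfloor n/L\rfloor,\qquad\alpha=\frac p{13}\sqrt{\frac L{n_0}}\,.
$$

The game begins with $L/2$ episodes of $n_0$ rounds each. In episode $j$,

$$
\ell_t=(-\alpha\delta^{-2j}v_j,\ 0,\ z_t)\,,
$$

where $z_t=\frac\kappa2\mathbb 1(J=j)$ in the last round of the episode and $z_t=0$ otherwise. Any other losses among the first $N$ are zero. For large $n$ all these losses have norm at most $\kappa$.

During the episodes the likelihood factorises, so $J,v_1,\dots,v_L$ remain independent under the posterior. The only information about $J$ is the value of $\mathbb 1(J=j)$, which is revealed at the end of episode $j$. On the event $J\ge j$, the posterior of $J$ is therefore uniform on $\{j,\dots,L\}$ at the start of every round of episode $j$, and (8) applies.

For a round $t$ in episode $j$, let $x_t=\mathbb E_{t-1}[v_j]$. Posterior independence gives

$$
\mathbb E_{t-1}\langle X_t-A^*,\ell_t\rangle=\alpha\,\mathbb P_{t-1}(J=j)\,(1-\|x_t\|^2)\,.
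$$

By (7), $\mathbb E_{t-1}\langle A_t-X_t,\ell_t\rangle\ge-\alpha\delta^5$. Hence

$$
\mathbb E\langle A_t-A^*,\ell_t\rangle\ge\frac\alpha L\,\mathbb E\big[1-\|x_t\|^2\mid J\ge j\big]-\alpha\delta^5\,.\tag{9}
$$

**Bounding the information.** We use Assouad's method, as in the lower bounds for linear bandits in [14, §24]. Condition on any history before episode $j$ for which $J\ge j$. Then $v_j$ is still uniform. Let $\mathbb P_v$ be the law of the first $n_0-1$ rounds of the episode given $v_j=v$, and let $v^{(i)}$ be $v$ with its $i$th sign flipped.

The flip changes one coordinate of the loss by $2\alpha\delta^{-2j}/\sqrt p$. The relative entropy between signs with means $y,y'\in[-1/2,1/2]$ is at most $2(y-y')^2$. For an action $a$ at level $j'$, the relative entropies of the signal, summed over the $p$ flips, are thus at most

$$
\frac{8\alpha^2}p\,\delta^{-4j}\big(\delta^{4j'}+\beta(a)^2\big)\,.
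$$

By (8), the conditional expectation of this quantity in any round is at most

$$
\frac{8\alpha^2}p\Big(\frac6L+\frac{3m^2d^2}{L^2}+6d^2\delta\Big)\le\frac{80\alpha^2}{pL}\,.
$$

The chain rule gives, for every $v$,

$$
\sum_{i=1}^p\operatorname{KL}(\mathbb P_v,\mathbb P_{v^{(i)}})\le\frac{80\alpha^2n_0}{pL}\le\frac p2\,.
$$

The quantity $\mathbb E|\sqrt p\,x_{ti}|$ is the total variation distance between the laws of the history given the two values of the $i$th sign. By convexity and Pinsker's inequality,

$$
\mathbb E\|x_t\|^2\le\frac1p\sum_{i=1}^p\mathbb E|\sqrt p\,x_{ti}|\le\Big(\frac1{2p}\max_v\sum_{i=1}^p\operatorname{KL}(\mathbb P_v,\mathbb P_{v^{(i)}})\Big)^{1/2}\le\frac12\,.
$$

Finally, sum (9) over the $Ln_0/2$ rounds of the episodes and use $p\ge d/3$. For large $n$,

$$
\mathfrak{BR}_n\ge\frac{Ln_0\alpha}2\Big(\frac1{2L}-\delta^5\Big)\ge\frac{n_0\alpha}5=\frac{p\sqrt{Ln_0}}{65}\ge\frac{d\sqrt n}{200}\,.\qquad\square
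$$

## D Proof of Lemma 10

Let $\gamma=384\mathfrak R_n^*+9$, $s=\lceil5\log n\rceil$ and $\omega=96sk$, so that $\Gamma=\omega\gamma$.

**Duality.** Parametrise a table by $Q$ and $Z_{ab}(c,\sigma)=Q_{ab}(c)y_{ab}(c,\sigma)$. The constraints $|Z_{ab}(c,\sigma)|\le Q_{ab}(c)/4$ define a convex set that is compact in the product topology. On this set $Z^2/Q$ is continuous and convex. The left side of (4) minus the right side is therefore continuous and convex in $(Q,Z)$, and it is affine in $(U,V)$. By the minimax theorem it suffices to find a table for each admissible family separately.

Fix such a family and define

$$
U_a=\sum_bU_{ab},\qquad V_b=\sum_aV_{ab},\qquad W_{ab}=V_{ab}-U_{ab},\qquad w_a=|U_a|\,.
$$

Then $\sum_bW_{ab}=0$ and $\sum_aW_{ab}=V_b-U_b$. Define also the nonnegative numbers

$$
S_a=h(U_a)-\sum_bh(U_{ab}),\qquad G_{ab}=\max_c\big(\Gamma T_c(U_{ab},V_{ab})-r(c,U_{ab})\big),
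$$

and put $G_a=\sum_b(G_{ab}+G_{ba})$, $S=\sum_aS_a$ and $G=\sum_{a,b}G_{ab}$.

Let $Q_{ab}$ be a point mass at an action attaining $G_{ab}$, and let

$$
y_{ab}(c,\sigma)=\frac{U_{ab}(c,\sigma)-V_{ab}(c,\sigma)}{8\,(U_{ab}(c,\sigma)+V_{ab}(c,\sigma))}\,.
$$

Then $U_{ab}[y_{ab}-4y_{ab}^2]-V_{ab}[y_{ab}]\ge T_{Q_{ab}}(U_{ab},V_{ab})/16$. Since $\langle b,V_b\rangle\ge h(V_b)$, inequality (4) will follow from

$$
\sum_b\big(h(U_b)-h(V_b)\big)\le S+G+\frac\Gamma n\,.\tag{10}
$$

**Nearly optimal actions.** The definitions give, for every action $c$,

$$
\gamma T_c(U_{ab},V_{ab})\le\frac{r(c,U_{ab})+G_{ab}}\omega\,,\qquad\sum_br(c,U_{ab})=r(c,U_a)+S_a\,.\tag{11}
$$

Let $g_a=4\gamma w_a/n+8(S_a+G_a)/\omega$, and call an action $c$ *$a$-good for $M$* if $r(c,M)\le g_a$. We apply Lemma 6(b) three times. Each time, $c$ is the action it supplies and $e$ is the sum of the two regrets.

*(i)* Let $x\in\{a,b\}$, $D=U_x-U_{ab}$ and $t\in[0,1]$. Apply the lemma to $U_{ab}+tD$ and $V_{ab}+tD$. By superadditivity of $h$,

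$$
r(c,U_{ab})\le r(c,U_{ab}+tD)+h(U_{ab}+tD)-h(U_{ab})-th(D)\le e+S_x\,.
$$

Together with (11) this gives $e\le\gamma w_x/n+(e+S_x+G_x)/\omega$, and so $e\le g_x/2$.

Let $c_{ab}$ be the action obtained when $t=0$, which does not depend on $x$. The function $r(c_{ab},\cdot)$ is subadditive and $r(c_{ab},tD)\le tw_x$. Hence $c_{ab}$ is $x$-good for both measures whenever $t\le1/n$.

*(ii)* Apply the lemma to $U_b$ and $V_b$, and call the resulting action $p_b$. Subadditivity of $T_c$ and (11) give $e\le\gamma w_b/n+(e+S_b+G_b)/\omega$. Hence

$$
r(p_b,U_b)+r(p_b,V_b)\le g_b\,.\tag{12}
$$

*(iii)* Let $c_a$ minimise $\langle\cdot,U_a\rangle$. Apply the lemma to $U_a+W_{ab}$ and $U_a-W_{ab}$. These measures are nonnegative because $U_a$ dominates both $U_{ab}$ and $V_{ab}$. For the same reason their discrimination is at most $4T_c(U_{ab},V_{ab})$. The smaller of their masses is at most $w_a$. Furthermore,

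$$
e=2r(c,U_a)+r(c_a,U_a+W_{ab})+r(c_a,U_a-W_{ab})\,.
$$

By (11), $e\le\gamma w_a/n+4(e/2+S_a+G_a)/\omega$, and so $e\le g_a$. In particular, $c_a$ is $a$-good for $U_a+W_{ab}$.

**A chain of actions.** Fix $a,b$ and $x\in\{a,b\}$, and let $D=U_x-U_{ab}$ and $\lambda=4/5$. Let $(M,N)$ be $(U_{ab},V_{ab})$ in either order, and suppose that $u_0$ is $x$-good for $N+D$.

By (i) there are actions $u_1,\dots,u_s$ such that $u_i$ is $x$-good for both $M+\lambda^iD$ and $N+\lambda^iD$. Because $\lambda^s\le1/n$, we may take $u_s=c_{ab}$. For $1\le i\le s$,

$$
\langle u_i-u_{i-1},M+\lambda^iD\rangle\le g_x\qquad\text{and}\qquad\langle u_{i-1}-u_i,N+\lambda^{i-1}D\rangle\le g_x\,.
$$

Adding $\lambda$ times the second inequality to the first cancels $D$. Summing over $i$ then gives

$$
\langle c_{ab}-u_0,M-\lambda N\rangle\le2sg_x\,.
$$

We use this with $(x,u_0,N)=(b,p_b,U_{ab})$, which is allowed by (ii), and with $(x,u_0,N)=(a,c_a,V_{ab})$, which is allowed by (iii). Rearranging the two conclusions gives

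$$
\begin{aligned}
\langle c_{ab}-p_b,W_{ab}\rangle&\le2sg_b+\frac{r(p_b,U_{ab})}5\,,\\
\langle c_a-c_{ab},W_{ab}\rangle&\le\frac{5sg_a}2+\frac{r(c_a,U_{ab})}4\,.
\end{aligned}\tag{13}
$$

**Summing over pairs.** Let $g=\sum_ag_a=4\gamma/n+8(S+2G)/\omega$. Using $\sum_bW_{ab}=0$, followed by (13), (11) and (12),

$$
\begin{aligned}
\sum_b\big(h(U_b)-h(V_b)\big)
&\le\sum_b\big(\langle p_b,U_b-V_b\rangle+r(p_b,V_b)\big)\\
&=\sum_{a,b}\langle c_a-p_b,W_{ab}\rangle+\sum_br(p_b,V_b)\\
&\le\Big(\frac14+\frac15\Big)S+\Big(\frac{9sk}2+1\Big)g\\
&\le\frac S2+6skg\\
&=S+G+\frac\Gamma{4n}\,.
\end{aligned}
$$

This proves (10) and hence the lemma. $\square$
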